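# Learning Field-Level Exposure Bias under Overlap, without a Model of Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for exposure bias in link recommendation need propensity scores, which are often learned jointly with a parametric model of relevance. If that model is wrong, a preference for similar content can be mistaken for unequal exposure. We show that the model can be dropped. We assume that exposure is a product of bounded node-level and field-level factors, that relevance depends only on content, and that content leaves each node's field uncertain (overlap). The content is unobserved, and the matrix of link probabilities is arbitrary.

Under these assumptions, linear programming estimates the cross-ratios of the propensities from a single graph with error $O(d^{-1/2})$, where $d$ is the average degree. These cross-ratios measure how strongly exposure favors a node's own field. The rate is minimax optimal up to a factor of $\log^3 n$, where $n$ is the number of nodes. Uniformly consistent estimation is possible if and only if $d\to\infty$. If overlap holds only on an unknown part of the graph that carries a constant share of the links, we obtain a confidence set contained in a bounded number of intervals of length $O(d^{-1/2})$.

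## 1. Introduction

A link in a citation network or a social network forms only if one node is exposed to another and finds it relevant. A link recommender trained on the observed graph therefore inherits any bias in exposure. Gupta et al. (2021) correct this bias by reweighting links with propensity scores. In their experiments, the propensity depends on the fields of study of two papers, and the link probability is a logistic function of their text embeddings. Both are learned from the same graph.

The graph reflects only the product of these two quantities. It is thus unclear whether the learned propensities are determined by the data or by the logistic model.

**Example 1 (Exposure or Relevance?).** Consider two fields, Machine Learning (ML) and Physics (PH), and two hidden topics of equal size. Papers are relevant only within their topic. A paper belongs to ML with probability $0.8$ in the first topic and $0.2$ in the second. There is no exposure bias. Even so, about $34\%$ of the links go from ML to ML and only $16\%$ go from ML to PH.

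Now suppose that all papers are equally relevant, and that exposure across fields is $16/34$ times the exposure within a field. The proportions are the same. The second graph needs a correction, while the same correction would distort the first.

One could separate these two cases by clustering the graph. In general, however, relevance need not have any structure that can be learned. Our main result is that exposure bias can be estimated regardless.

We allow an arbitrary link probability for each pair of nodes. As in Gupta et al., the field affects a link only through exposure, once content is fixed. We also assume overlap: given the content, each of the fields being compared has probability bounded away from zero. Neither the content nor these probabilities are observed.

Our estimator looks for a correction under which the nodes can be weighted so that every node receives equal weight from two fields. We show that such weights exist at the true correction and cannot exist far from it. This estimates each cross-ratio of the propensities with error $O(d^{-1/2})$, with no condition on the degree distribution. Under partial overlap, the same idea gives a short list of candidates (Section 3).

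We then recover the propensities themselves when exposure depends only on the fields (Section 4). The error is $O(d^{-1/2})$ if within-field exposure is known and either relevance or exposure is symmetric. Without this information, they can be learned up to scale with error $O(1/\log n)$, provided that the fields are independent, no expected degree is much above the average, and $d\ge\log^3n$.

Finally, we prove lower bounds (Section 5). The rate $d^{-1/2}$ for cross-ratios is optimal up to $\log^3n$, the rate $1/\log n$ is optimal, and bounded degree rules out uniform consistency.

## 2. Related Work

Schnabel et al. (2016) use propensity weighting to train and evaluate recommenders. Bekker et al. (2019) do so for positive and unlabeled data, and Gupta et al. (2021) treat link recommendation. Ma and Chen (2019) learn propensities under a nuclear norm bound when the exposure pattern is observed. Oosterhuis (2022) shows that a click model can fit the data and still misestimate relevance. Chen et al. (2024) characterize identifiability when identical observed features occur under different bias factors. Xu et al. (2026) study an unknown sampling rate under a graphex model. We observe neither exposures nor features, and we assume no model for the true graph.

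Our cross-ratio is also a homophily parameter. Shalizi and Thomas (2011) explain how latent traits confound inference in networks. Graham (2017) and Jochmans (2017) estimate pairwise effects in the presence of scalar node effects. Ma et al. (2020) allow an inner-product latent space, and Mele et al. (2023) allow a block model. The closest work is that of Zeleneev (2020), who permits an unknown regular function of low-dimensional latent traits and matches nodes with similar traits in dense networks. These methods restrict the latent part of the model so that it can be removed or learned. To our knowledge, no earlier estimator is consistent when that part is an arbitrary matrix and the confounders are unobserved.

Our proofs use several known ideas. The estimator uses balancing weights (Zubizarreta, 2015) and double robustness (Robins et al., 1994). Lemma 3.2 plays two families of weights against each other, as Jiang and Huang (2020) do in off-policy evaluation. Here each family has a free parameter for every node, and the argument works because every node has many neighbors. Theorem 4.2 is an instance of identification at infinity (Chamberlain, 1986). The main lower bound uses information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020) together with moment matching, in the spirit of Kong and Valiant (2018).

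## 3. Estimating Exposure Bias without a Link Model

**Notation.** There are $n$ nodes, and $\mathcal U$ is the set of ordered pairs of distinct nodes. The link probabilities $y_{ij}\in[0,1]$ are fixed, arbitrary and unknown, with $y_{ii}=0$. Treating them as fixed amounts to conditioning on the content of all nodes. The average degree under full exposure is
$$d=\frac1n\sum_{i,j}y_{ij}>0.$$

Node $i$ has a random field $g_i\in[C]$. The fields may be dependent. We write
$$\eta_{ip}=\mathbf P(g_i=p\mid g_1,\dots,g_{i-1}).$$
These probabilities are unknown and may depend on $y$ in any way. The ordering of the nodes need not be known either.

The propensity of the pair $(i,j)$ is $\alpha_i\beta_j\pi_{g_ig_j}$. The matrix $\pi\in[\epsilon,1]^{C\times C}$ is fixed and unknown, and $\epsilon>0$ is a known bound. The activity and popularity factors $\alpha_i,\beta_j\in[\epsilon,1]$ are unknown and may be arbitrary functions of $g$. Given $g$, the links are independent, with
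$$o_{ij}\sim\mathrm{Ber}\big(\alpha_i\beta_j\,\pi_{g_ig_j}\,y_{ij}\big).$$

We observe only $g$ and $o$. Let $m$ be the number of observed links, and let $m_{pq}$ be the number from field $p$ to field $q$. The proofs for this section appear in Appendix A.

**Definition 1 (Cross-Ratio).** For source fields $a\ne a'$ and target fields $b\ne b'$, the cross-ratio is
$$\theta=\frac{\pi_{ab'}\,\pi_{a'b}}{\pi_{ab}\,\pi_{a'b'}}\in[\epsilon^2,\epsilon^{-2}].$$

When $(b,b')=(a,a')$, this compares exposure across two fields with exposure within them. Together, the cross-ratios determine $\pi$ up to row and column factors. Such factors play the same role as $\alpha$ and $\beta$.

**Assumption 1 (Overlap).** For a known $\gamma>0$, we have $\eta_{ip}\ge\gamma$ for all $i$ and all $p\in\{a,a',b,b'\}$.

This is the condition of Santha and Vazirani (1986). It covers independent fields, as well as Markov random fields whose conditional probabilities are at least $\gamma$. We also consider a weaker condition, under which content may determine the fields of most nodes.

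**Assumption 2 (Partial Overlap).** There are unknown constants $\omega_i\ge0$ such that $\eta_{ip}\ge\omega_i$ for all $i$ and all $p\in\{a,a',b,b'\}$. For a known $\kappa>0$, they satisfy
$$\sum_{i,j}y_{ij}\,\omega_i\omega_j\ge\kappa\, nd.$$

Assumption 1 is the case $\omega_i=\gamma$, $\kappa=\gamma^2$. Some overlap is necessary: if all fields are deterministic, then $\pi$ can be absorbed into $y$.

**Naive Estimator.** The observed cross-ratio is $m_{ab'}m_{a'b}/(m_{ab}m_{a'b'})$. In the first graph of Example 1 it converges to about $0.22$, although $\theta=1$.

**Balancing Estimator.** Let
$$s_i=\mathbb 1(g_i=a)-\mathbb 1(g_i=a'),\qquad t_j=\mathbb 1(g_j=b)-\mathbb 1(g_j=b').$$
For a trial value $w$, define the corrected graph
$$M^w_{ij}=\begin{cases}w\,o_{ij}&\text{if }(g_i,g_j)=(a,b),\\ |s_it_j|\,o_{ij}&\text{otherwise.}\end{cases}$$
The *imbalances* of source weights $u$ and target weights $v$ are
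$$I(w,u)=\sum_j\Big|\sum_i s_iu_iM^w_{ij}\Big|,\qquad J(w,v)=\sum_i\Big|\sum_j t_jv_jM^w_{ij}\Big|.$$
Thus $I(w,u)$ is small when each target receives about the same weight from fields $a$ and $a'$.

Let $\mathcal W$ be the grid of points $\epsilon^2+k/n$, $k=0,1,\dots$, that lie in $[\epsilon^2,\epsilon^{-2}]$. Our estimator is
$$(\widehat\theta,\widehat u)\in\operatorname*{argmin}_{w\in\mathcal W,\ u\in[\epsilon^2\gamma,\,1]^n} I(w,u).\tag{1}$$
It requires one linear program for each grid point.

**Lemma 3.1.** *Under Assumption 2, there are random weights $u^*,v^*\in[0,1]^n$ such that*
$$\mathbf E\big[I(\theta,u^*)+J(\theta,v^*)\big]\le3\epsilon^{-1/2}\,n\sqrt d.$$
*Under Assumption 1, they can be taken in $[\epsilon^2\gamma,1]^n$.*

The graph has order $nd$ links, so the relative imbalance at the true value is $O(d^{-1/2})$. The weights $u^*$ and $v^*$ involve the unknown $\eta$, and we make no attempt to estimate them. The next lemma shows that their existence is enough. Write
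$$N_{pq}(u,v)=\sum_{g_i=p,\ g_j=q}u_iv_j\,o_{ij}.$$

**Lemma 3.2.** *For every graph, all $u,v\in[0,1]^n$ and all $w,w'$,*
$$|w-w'|\;N_{ab}(u,v)\le I(w,u)+J(w',v).$$

Taking $(w',v)=(\theta,v^*)$ shows that any positive source weights with small imbalance must use a nearly correct $w$. This holds even if they were fitted to the data and are far from $u^*$.

**Theorem 3.1 (Estimation under Overlap).** *Under Assumption 1, for every matrix of link probabilities,*
$$\mathbf E\,|\widehat\theta-\theta|\le\frac{14}{\epsilon^8\gamma^3\sqrt d}.$$

**Confidence Set under Partial Overlap.** Fix $\delta\in(0,1)$, and let
$$\tau=\frac{5\sqrt{nm}}{\epsilon^2\delta},\qquad\kappa_0=\frac{\epsilon^5\kappa}{4}.$$
Let $\widehat\Theta$ be the set of $w\in[\epsilon^2,\epsilon^{-2}]$ for which some $u,v\in[0,1]^n$ satisfy
$$I(w,u)+J(w,v)\le\tau,\qquad\sum_{g_i=a,\ g_j=b}o_{ij}\min(u_i,v_j)\ge\kappa_0m.\tag{2}$$
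Membership in $\widehat\Theta$ can be checked by a linear program.

**Theorem 3.2 (Partial Overlap).** *Under Assumption 2,*
$$\mathbf P(\theta\in\widehat\Theta)\ge1-\delta-\frac{8}{\epsilon^3\kappa\sqrt d}.$$
*For every observed graph with $m\ge1$, the set $\widehat\Theta$ is covered by at most $2/\kappa_0$ intervals of radius*
$$\frac{20}{\epsilon^2\delta\kappa_0^2}\sqrt{\frac nm}.$$

A list of order $1/\kappa$ cannot be avoided. Take $L$ disjoint blocks of equal size, two fields assigned uniformly and independently, and matrices $\pi^{(1)},\dots,\pi^{(L)}$ with entries in $[1/2,1]$. Inside block $l$, form links with probability $\pi^{(l)}_{g_ig_j}/2$.

For any $l$, condition on the fields outside block $l$ and absorb the ratios $\pi^{(l')}/\pi^{(l)}$ into $y$. The result is a model with propensities $\pi^{(l)}$ that satisfies Assumption 2 with $\kappa=1/(8L)$. The same distribution of the data is therefore compatible with $L$ different cross-ratios.

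## 4. Learning Propensities and Estimating Risk

We now take $\alpha_i=\beta_j=1$, which is the propensity model used by Gupta et al. (2021). We suppose that Assumption 1 holds for all $C$ fields. The constants in $O(\cdot)$ depend only on $C$, $\epsilon$, $\gamma$ and, in Theorem 4.2, on $K$. The proofs appear in Appendix B.

Some normalization is needed, because multiplying $\pi$ by a constant and dividing $y$ by it leaves the data unchanged. A natural choice is to fix the exposure within each field, for example at one.

**Theorem 4.1 (Known Within-Field Exposure).** *Suppose that the diagonal of $\pi$ is known, and that either $y$ or $\pi$ is known to be symmetric. Then there is a polynomial-time estimator $\widehat\pi\in[\epsilon,1]^{C\times C}$ with*
$$\mathbf E\max_{p,q}|\widehat\pi_{pq}-\pi_{pq}|=O(d^{-1/2}).$$

The logistic link model of Gupta et al. is symmetric, and Theorem 4.1 uses nothing else about it.

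**Estimating the True Risk.** Let $\ell$ be a loss with values in $[0,\Delta]$. The positive-unlabeled estimator of Bekker et al. (2019), as adapted by Gupta et al., is
$$\widehat R_{\mathrm{PU}}(\widehat y,\pi)=\frac1{|\mathcal U|}\sum_{(i,j)\in\mathcal U}\Big[\ell(0,\widehat y_{ij})+\frac{o_{ij}}{\pi_{g_ig_j}}\big(\ell(1,\widehat y_{ij})-\ell(0,\widehat y_{ij})\big)\Big].$$
For fixed predictions $\widehat y$ and the true $\pi$, it is unbiased for the risk under full exposure. Comparing terms gives
$$\sup_{\widehat y}\big|\widehat R_{\mathrm{PU}}(\widehat y,\widehat\pi)-\widehat R_{\mathrm{PU}}(\widehat y,\pi)\big|\le\frac{\Delta m}{|\mathcal U|}\cdot\frac{\max_{p,q}|\widehat\pi_{pq}-\pi_{pq}|}{\epsilon^2}.$$
The factor $\Delta m/|\mathcal U|$ is the natural scale of the risk in a sparse graph. Under the conditions of Theorem 4.1, learning the propensities adds an error of $O(d^{-1/2})$ on this scale, simultaneously for all predictors.

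If nothing is known about the diagonal, the upper tail of the degree distribution still determines $\pi$ up to scale, at a slow rate.

**Theorem 4.2 (Propensities up to Scale).** *Suppose that the fields are independent, that $d\ge\log^3n$, and that every row sum and column sum of $y$ is at most $Kd$ for a known $K$. Then there is a polynomial-time estimator that, with probability $1-O(n^{-1/2})$, estimates every ratio $\pi_{pq}/\pi_{p'q'}$ with error $O(1/\log n)$.*

## 5. Lower Bounds

The graph contains order $nd$ links, so one might hope to estimate $\theta$ with error $(nd)^{-1/2}$. This is impossible even with two independently assigned fields.

Let $\mathcal P(n,d)$ be the class of models on $n$ nodes with independent fields in $\{+,-\}$, $\gamma=1/4$, $\epsilon=1/2$, $\alpha_i=\beta_j=1$, and average degree at least $d$. Let $\theta=\pi_{+-}\pi_{-+}/(\pi_{++}\pi_{--})$. The proof of the following theorem appears in Appendix C.

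**Theorem 5.1 (Minimax Lower Bounds).** *There is an absolute constant $c>0$ such that the following hold. The infima are over all estimators.*

*(a) For all large $n$ and all $1\le d\le n/11$,*
$$\inf_{\widehat\theta}\sup_{\mathcal P(n,d)}\mathbf E|\widehat\theta-\theta|\ge\frac{c}{\sqrt d\,\log^3n}.$$

*(b) For every fixed $d\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\theta}\sup_{\mathcal P(n,d)}\mathbf E|\widehat\theta-\theta|>0.$$

*(c) For all large $n$ and all $1\le d\le n/11$, the minimax error for $\pi_{++}/\pi_{-+}$ is at least $c/\log n$. This remains true if all row and column sums of $y$ are at most eight times their average.*

Parts (a) and (b) complement Theorem 3.1, and part (c) matches Theorem 4.2. Thus the preference for one's own field can be learned at a polynomial rate in the degree, whereas a field's overall level of exposure cannot.

The hard instances in part (a) have independent, nearly Gaussian embeddings of dimension $O(\log n)$. Their coordinates interact along a chain, and the direction of the exposure bias depends on one sign at the far end. Only subgraphs that are large or contain a cycle can reveal this sign.

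## 6. Conclusion

Under overlap, and when fields act only through exposure, the cross-ratios of the propensities can be learned from one graph without modeling relevance. The error is $O(d^{-1/2})$, and partial overlap still confines the answer to a few short intervals.

Our results have limits. The upper and lower bounds differ by $\log^3n$. The constants are not optimized and give no useful guarantee at small degrees, and we have not evaluated the estimators empirically. Any direct effect of the field label on relevance is counted as exposure. Sharper finite-sample intervals would be valuable, as would extensions from fields to continuous attributes such as location.

## Appendix A. Balancing

A ratio with numerator $\omega_i=0$ is read as zero. Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le1$. They are orthogonal, so by Cauchy–Schwarz,
$$\mathbf E\Big(\sum_iy_{ij}\xi_i\Big)^2\le\sum_iy_{ij},\qquad\sum_j\mathbf E\Big|\sum_iy_{ij}\xi_i\Big|\le\sum_j\Big(\sum_iy_{ij}\Big)^{1/2}\le n\sqrt d.\tag{3}$$
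The same holds with rows and columns exchanged.

**Proof of Lemma 3.1.** Define
$$u_i^*=\frac{\epsilon^2\,\omega_i}{\eta_{ig_i}\,\alpha_i\,\pi_{g_ib'}}\quad(s_i\ne0),\qquad v_j^*=\frac{\epsilon^2\,\omega_j}{\eta_{jg_j}\,\beta_j\,\pi_{a'g_j}}\quad(t_j\ne0),$$
and set the remaining weights to one. The stated ranges follow from $\omega_i\le\eta_{ig_i}\le1$ and the bounds on $\alpha$, $\beta$ and $\pi$.

Let $\xi_i=\omega_is_i/\eta_{ig_i}$. Then $|\xi_i|\le1$ and $\mathbf E[\xi_i\mid g_1,\dots,g_{i-1}]=\omega_i-\omega_i=0$.

Let $X_j=\sum_is_iu_i^*M^\theta_{ij}$. Since $\theta\pi_{ab}/\pi_{ab'}=\pi_{a'b}/\pi_{a'b'}$, we have
$$\mathbf E[s_iu_i^*M^\theta_{ij}\mid g]=c_j\,y_{ij}\,\xi_i,\qquad c_j=|t_j|\,\epsilon^2\beta_j\frac{\pi_{a'g_j}}{\pi_{a'b'}}\in[0,\epsilon].$$
Hence $|\mathbf E[X_j\mid g]|\le|\sum_iy_{ij}\xi_i|$.

The coefficient of $o_{ij}$ in $X_j$ is $c_j\xi_i/(\alpha_i\beta_j\pi_{g_ig_j})$. Therefore
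$$\operatorname{Var}(X_j\mid g)\le\sum_i\frac{c_j^2\,y_{ij}}{\alpha_i\beta_j\pi_{g_ig_j}}\le\frac1\epsilon\sum_iy_{ij}.$$
By (3), $\mathbf EX_j^2\le(2/\epsilon)\sum_iy_{ij}$. Taking square roots and summing over $j$ gives
$$\mathbf E\,I(\theta,u^*)\le\sqrt{2/\epsilon}\;n\sqrt d.$$
The same argument applies to $J(\theta,v^*)$, using $\theta\pi_{ab}/\pi_{a'b}=\pi_{ab'}/\pi_{a'b'}$. Finally, $2\sqrt2\le3$. ∎

**Proof of Lemma 3.2.** Multiply the inner sums of $I(w,u)$ by $v_j$, and add them separately over $g_j=b$ and over $g_j=b'$. This gives
$$|wN_{ab}-N_{a'b}|+|N_{ab'}-N_{a'b'}|\le I(w,u).$$
Similarly,
$$|w'N_{ab}-N_{ab'}|+|N_{a'b}-N_{a'b'}|\le J(w',v).$$
The claim follows from the identity
$$(w-w')N_{ab}=(wN_{ab}-N_{a'b})-(N_{ab'}-N_{a'b'})-(w'N_{ab}-N_{ab'})+(N_{a'b}-N_{a'b'}).\qquad∎$$

**Lemma A.1.** *Let*
$$A_i=\frac{\omega_i\mathbb 1(g_i=a)}{\eta_{ia}},\qquad B_j=\frac{\omega_j\mathbb 1(g_j=b)}{\eta_{jb}},\qquad Z=\sum_{i,j}o_{ij}A_iB_j.$$
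*Under Assumption 2, $Z\le m_{ab}$ and*
$$\mathbf P\big(Z<\epsilon^3\kappa nd/2\big)\le\frac{6}{\epsilon^3\kappa\sqrt d}.$$

*Proof.* We have $A_i,B_j\in[0,1]$, which gives $Z\le m_{ab}$. Both $A_i-\omega_i$ and $B_j-\omega_j$ are martingale differences bounded by one. Write
$$\sum_{i,j}y_{ij}(A_iB_j-\omega_i\omega_j)=\sum_jB_j\sum_iy_{ij}(A_i-\omega_i)+\sum_i\omega_i\sum_jy_{ij}(B_j-\omega_j).$$
By (3), this has expected absolute value at most $2n\sqrt d$.

Also, $\mathbf E[Z\mid g]\ge\epsilon^3\sum_{i,j}y_{ij}A_iB_j$ and $\operatorname{Var}(Z\mid g)\le nd$. Thus $\mathbf E(\epsilon^3\kappa nd-Z)_+\le3n\sqrt d$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1.** Some grid point lies within $1/n$ of $\theta$, and $u^*$ is feasible in (1). Hence $I(\widehat\theta,\widehat u)\le I(\theta,u^*)+m/n$. By Lemma 3.2,
$$|\widehat\theta-\theta|\;N_{ab}(\widehat u,v^*)\le I(\theta,u^*)+J(\theta,v^*)+m/n.$$
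Since $\mathbf E\,m/n\le d\le n\sqrt d$, Lemma 3.1 bounds the expectation of the right side by $4\epsilon^{-1/2}n\sqrt d$.

We have $\widehat u_i\ge\epsilon^2\gamma A_i$ and $v_j^*\ge\epsilon^2B_j$, so $N_{ab}(\widehat u,v^*)\ge\epsilon^4\gamma Z$. Apply Lemma A.1 with $\kappa=\gamma^2$. Outside an event of probability at most $6/(\epsilon^3\gamma^2\sqrt d)$,
$$N_{ab}(\widehat u,v^*)\ge\epsilon^7\gamma^3nd/2.$$
On the exceptional event, the error is at most $\epsilon^{-2}$. Therefore
$$\mathbf E|\widehat\theta-\theta|\le\frac{8}{\epsilon^{15/2}\gamma^3\sqrt d}+\frac{6}{\epsilon^5\gamma^2\sqrt d}\le\frac{14}{\epsilon^8\gamma^3\sqrt d}.\qquad∎$$

**Proof of Theorem 3.2.** *Coverage.* Given $g$, the count $m$ has mean in $[\epsilon^3nd,nd]$ and variance at most $nd$. So $\epsilon^3nd/2\le m\le2nd$, except with probability at most $2/(\epsilon^3\sqrt{nd})$.

In this range, $\tau\ge3\epsilon^{-1/2}n\sqrt d/\delta$. By Lemma 3.1 and Markov's inequality, $(\theta,u^*,v^*)$ satisfies the first condition in (2), except with additional probability at most $\delta$.

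Moreover, $\min(u_i^*,v_j^*)\ge\epsilon^2A_iB_j$. Outside the event of Lemma A.1, the sum in the second condition is thus at least
$$\epsilon^2Z\ge\epsilon^5\kappa nd/2\ge\kappa_0m.$$
Adding the three exceptional probabilities gives the claim.

*Size.* Let $R=4\tau/(\kappa_0^2m)$, which is the stated radius, and let $L=\lceil2/\kappa_0\rceil$. Suppose that $\widehat\Theta$ contains $L$ points that are pairwise more than $R$ apart. Let $(u^l,v^l)$ be their weights in (2), and put $x^l_{ij}=\min(u^l_i,v^l_j)$.

The sums below run over the observed links from $a$ to $b$. For $l\ne l'$, Lemma 3.2 gives
$$\sum x^l_{ij}x^{l'}_{ij}\le N_{ab}(u^l,v^{l'})\le2\tau/R.$$
Numbers $x^1,\dots,x^L\in[0,1]$ satisfy Bonferroni's inequality, $\sum_lx^l-\sum_{l<l'}x^lx^{l'}\le1$. Summing it over the links and using $L-1<2/\kappa_0$, we get
$$m\ge L\kappa_0m-\frac{L(L-1)\tau}{R}>\frac{L\kappa_0m}{2}\ge m.$$
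This is a contradiction. A maximal subset of $\widehat\Theta$ with pairwise distances above $R$ therefore has at most $2/\kappa_0$ points. The intervals of radius $R$ around them cover $\widehat\Theta$. ∎

## Appendix B. Propensities

**Proof of Theorem 4.1.** Fix $a\ne a'$, take $(b,b')=(a,a')$, and let $r=\pi_{aa'}/\pi_{a'a}$. Then
$$\pi_{aa'}=\sqrt{\theta\, r\,\pi_{aa}\pi_{a'a'}}.\tag{4}$$

If $\pi$ is symmetric, set $\widehat r=r=1$. If $y$ is symmetric, let $\widehat r$ be $m_{aa'}/m_{a'a}$ clipped to $[\epsilon,1/\epsilon]$, with $\widehat r=1$ if the denominator is zero.

In the second case, given $g$, the difference $m_{aa'}-r\,m_{a'a}$ has mean zero and variance at most $nd/\epsilon^2$. By Lemma A.1 applied to links from $a'$ to $a$, we have $m_{a'a}\ge\epsilon^3\gamma^2nd/2$, except with probability $O(d^{-1/2})$. Hence $\mathbf E|\widehat r-r|=O(d^{-1/2})$.

Substitute $\widehat\theta$ and $\widehat r$ into (4), and clip the result to $[\epsilon,1]$. This map is Lipschitz on the ranges of $\widehat\theta$ and $\widehat r$. The result follows from Theorem 3.1 by summing over pairs of fields. ∎

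**Proof of Theorem 4.2.** Let $k=\lfloor\log n/(2\log(K/\gamma))\rfloor$. We may assume that $n$ is large, so that $k\ge1$. Fix a target field $b$, and define
$$X_i=\sum_{j:\,g_j=b}o_{ij},\qquad\mu_i=\sum_jy_{ij}\eta_{jb}.$$
Given $g_i$, the variable $X_i$ is a sum of independent Bernoulli variables, with mean $\pi_{g_ib}\mu_i\le Kd$. By Bernstein's inequality, with probability at least $1-1/n$,
$$\max_i|X_i-\pi_{g_ib}\mu_i|=O\big(\sqrt{d\log n}\big)=O(d/\log n).$$

Let $S=\sum_i\mu_i^k$ and $S_a=\sum_{i:\,g_i=a}\mu_i^k$. Jensen's inequality gives $S\ge n(\gamma d)^k$. Hence $\max_i\mu_i^k\le(Kd)^k\le S/\sqrt n$.

The sum $S_a$ therefore has mean at least $\gamma S$ and variance at most $S^2/\sqrt n$. With probability $1-O(n^{-1/2})$, we have $\gamma S/2\le S_a\le S$ for all $a$. Minkowski's inequality now gives
$$\Big(\sum_{i:\,g_i=a}X_i^k\Big)^{1/k}=\pi_{ab}S_a^{1/k}+O\Big(\frac{n^{1/k}d}{\log n}\Big)=\pi_{ab}S^{1/k}\Big(1+O\Big(\frac1{\log n}\Big)\Big).$$

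The ratio of these statistics for $a$ and $a'$ estimates $\pi_{ab}/\pi_{a'b}$. Using in-degrees in the same way estimates $\pi_{ab}/\pi_{ab'}$. Every ratio of entries of $\pi$ is a product of two such ratios. ∎

## Appendix C. Lower Bounds

In this appendix, $s_i\in\{\pm1\}$ denotes the field of node $i$.

**Proof of Theorem 5.1(a).** Set
$$q=\lceil\log n\rceil+1,\qquad\zeta=\frac1{60\sqrt d},\qquad\lambda=\frac{\zeta}{640q},\qquad r=\frac1{16q},\qquad\rho=\frac{2d}{n}.$$

*Step 1: Two models.* For $\sigma\in\{\pm1\}$, let $T$ be the adjacency matrix of the path on $q$ vertices, with its last diagonal entry replaced by $\sigma$. The system $T\psi=e_1$ reads
$$\psi_2=1,\qquad\psi_{k-1}+\psi_{k+1}=0\quad(1<k<q),\qquad\psi_{q-1}+\sigma\psi_q=0.$$
It has a unique solution. All its entries are $\pm1$, and $\psi_1$ changes sign with $\sigma$. Define
$$\Lambda=\lambda T,\qquad H=\Lambda(\mathrm{Id}-\Lambda^2)^{-1},\qquad h=r(\mathrm{Id}-\Lambda^2)\psi=r(\psi-\lambda^2e_2).$$
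Then $\|h\|\le r\sqrt q$, $Hh=r\lambda e_1$ and $\Lambda Hh=r\lambda^2e_2$.

Let $\mathcal M(z,z')$ be the density of $N(\Lambda z,\mathrm{Id}-\Lambda^2)$ with respect to $N(0,\mathrm{Id})$, evaluated at $z'$. This is the Mehler kernel. It is symmetric, and
$$\log\mathcal M(z,z')=z^\top Hz'-\tfrac12z^\top\Lambda Hz-\tfrac12z'^\top\Lambda Hz'-\tfrac12\log\det(\mathrm{Id}-\Lambda^2).$$

Under the *untruncated law*, a node has a uniform field $s$, an independent vector $x\sim N(0,\mathrm{Id})$, and content $z=x+sh$. In model $\sigma$, the nodes are drawn independently from this law conditioned on $\|z\|^2\le64q$. By symmetry, the fields remain uniform. Set
$$y_{ij}=\tfrac43\rho\,\mathcal M(z_i,z_j),\qquad\pi_{ss'}=\tfrac34\exp(-ss'r^2\lambda\psi_1).$$
Then $\theta=\exp(4r^2\lambda\psi_1)$. Its values in the two models differ by at least $8r^2\lambda$, which is of order $1/(\sqrt d\log^3n)$.

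Write $\pi_{s_is_j}y_{ij}=\rho\,G_{ij}$. Substituting $z=x+sh$, the term in $s_is_j$ cancels, and we obtain
$$G_{ij}=\mathcal M(x_i,x_j)\,\Phi_{ij},\tag{5}$$
where
$$\log\Phi_{ij}=r\lambda(s_ix_{j1}+s_jx_{i1})-r\lambda^2(s_ix_{i2}+s_jx_{j2})-r^2\lambda^2(1-\lambda^2).$$
The function $\Phi$ does not depend on $\sigma$.

Since $\|\Lambda\|\le2\lambda\le1/2$, we have $\|H\|\le8\lambda/3$, $\|\Lambda H\|\le4\lambda/3$ and $|\log\det(\mathrm{Id}-\Lambda^2)|\le4\lambda q/3$. So for all contents,
$$\max\big\{|\log\mathcal M(z_i,z_j)|,\ |\log G_{ij}|\big\}\le2\lambda\big(\|z_i\|^2+\|z_j\|^2+q\big).\tag{6}$$
After truncation, the right side is at most $\zeta/2$. Hence $y_{ij}\in[2\rho/3,2\rho]$, and
$$\mu_{ij}:=(G_{ij}-1)/\zeta\in[-1,1].$$

Given the contents, the fields are independent, with probabilities proportional to $e^{s\,h^\top z}$. As $|h^\top z|\le1/2$, these probabilities exceed $1/4$. Each of the two models is thus a mixture of members of $\mathcal P(n,d)$.

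*Step 2: Small trees agree before truncation.* Fix a tree with fewer than $q$ vertices, and fix the fields of its vertices. We claim that, under the untruncated law, $\mathbf E\prod_eG_e$ does not depend on $\sigma$. Here $e$ ranges over the edges of the tree.

Let $f\ge0$ depend only on the first $k$ coordinates, where $2\le k\le q-1$. By (5),
$$\mathbf E_{x_j}\big[G_{ij}f(x_j)\big]=\mathbf E_{x_j\sim N(\Lambda x_i,\ \mathrm{Id}-\Lambda^2)}\big[\Phi_{ij}f(x_j)\big].$$
The law of the first $k$ coordinates on the right involves only the first $k$ rows of $\Lambda$. These rows are the same in both models and are supported on the first $k+1$ columns. The result is therefore the same function of $x_i$ in both models, and it depends only on the first $k+1$ coordinates.

Root the tree and integrate from the leaves upward. By induction, the function obtained at a vertex of height $l$ is the same in both models and depends only on the first $l+2$ coordinates. Every vertex other than the root has height at most $q-3$, so the previous paragraph applies at each step. This proves the claim. By independence, it also holds for every subforest of the tree.

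*Step 3: Truncation is negligible.* Given the nodes, attach to each ordered pair $e$ an independent sign $c_e$ with mean $\mu_e$. Then draw
$$o_e\sim\mathrm{Ber}\big(\rho(1+\zeta c_e)\big).$$
This generates the observed graph with the correct law.

Consider a tree as in Step 2, with its fields fixed. For a sign pattern $c$ on its edges, let $f_c=\prod_e(1+c_e\mu_e)/2$. Let $Q$ be the largest value of $\|z_i\|^2$ on the tree. In the rest of this step, expectations are under the untruncated law.

The probability of the pattern $c$ in model $\sigma$ is $\mathbf E[f_c\mid Q\le64q]$. Expanding the product and applying Step 2 shows that $\mathbf Ef_c$ does not depend on $\sigma$. The bounds below also show that these expectations are finite.

Let $F=\prod_e(1+|\mu_e|)$, so that $F\ge\max\{1,\sum_c|f_c|\}$. Then
$$\sum_c\big|\mathbf E[f_c\mid Q\le64q]-\mathbf Ef_c\big|\le2\,\mathbf E\big[F\,\mathbb 1(Q>64q)\big].$$

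Since $\zeta\le1$, convexity gives $1+|\mu_e|\le\exp(|\log G_e|/\zeta)$. By (6), we have $F\le e^{3Q/320}\le e^{Q/16}$ when $Q>64q$. Also, $\mathbf E\,e^{\|z_i\|^2/8}\le2^{q/2}e^{1/4}\le e^q$. Therefore
$$\mathbf E\big[F\,\mathbb 1(Q>64q)\big]\le e^{-4q}\,\mathbf E\,e^{Q/8}\le qe^{-3q}\le qn^{-3}.$$
The laws of the signs on the tree in the two models are thus within total variation distance $2qn^{-3}$.

*Step 4: Comparison with erasures.* This step follows Polyanskiy and Wu (2020). Let $p=8\rho\zeta^2$, and consider two laws $P,P'$ for a sign, with means $\mu,\mu'$. Bounding KL divergence by $\chi^2$ divergence and then using Pinsker's inequality gives
$$\mathrm{KL}\big(\mathrm{Ber}(\rho(1+\zeta\mu))\,\big\|\,\mathrm{Ber}(\rho(1+\zeta\mu'))\big)\le4\rho\zeta^2(\mu-\mu')^2\le p\,\mathrm{KL}(P\|P').\tag{7}$$

Let $\sigma$ be uniform. Independently for each pair, let $\tilde c_e$ equal $c_e$ with probability $p$ and an erasure symbol otherwise.

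Fix a pair $e$. Let $W$ consist of all the fields, together with one of $o_{e'}$ or $\tilde c_{e'}$ for every other pair $e'$. Given $W$, the sequence $\sigma\to c_e\to o_e$ is a Markov chain. Writing $\mathrm{MI}$ for mutual information, (7) implies
$$\mathrm{MI}(\sigma;o_e\mid W)\le p\,\mathrm{MI}(\sigma;c_e\mid W)=\mathrm{MI}(\sigma;\tilde c_e\mid W).$$
Replacing the pairs one at a time yields
$$\mathrm{MI}(\sigma;s,o)\le\mathrm{MI}(\sigma;s,\tilde c).\tag{8}$$

*Step 5: The unerased pairs form small trees.* View the unerased pairs as an undirected multigraph. We have $2np=32d\zeta^2<0.01$. The expected number of cycles, including those of length two, is at most
$$\sum_{k\ge2}(2np)^k<2\cdot10^{-4}.$$
The expected number of subtrees on $q$ vertices is at most
$$\binom nq q^{q-2}(2p)^{q-1}\le en\,(2enp)^{q-1}\le e/n.$$

The fields and the set of unerased pairs have the same law in both models. Given them, the signs on different components are independent. By Step 3, the two laws of $(s,\tilde c)$ are within total variation distance
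$$2\cdot10^{-4}+e/n+2qn^{-2},$$
which is below $10^{-3}$ for large $n$.

The mutual information with a uniform bit is at most $\log2$ times this distance. By (8) and Fano's inequality, every test of $\sigma$ based on $(s,o)$ errs with probability at least $0.4$. Every estimator of $\theta$ therefore has average error at least $0.4\cdot4r^2\lambda$ over the two mixtures. Its error is at least this large on some member of $\mathcal P(n,d)$. ∎

**Proof of Theorem 5.1(b).** Split the nodes into blocks of size $k=\lceil2d\rceil+2$. Any remaining nodes are isolated and have uniform fields.

In the first model, the fields are uniform and independent, $y_{ij}=1$ within blocks, and $y_{ij}=0$ between blocks. The propensities are $\pi_{ss'}=\frac34(1+\phi ss')$ for a small $\phi>0$. Thus $\theta\ne1$.

As $\phi\to0$, the conditional law of the fields in a block, given its observed links, tends to the uniform law. This holds for each of the finitely many link patterns.

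The $2^k$ product laws with marginals in $\{1/4,3/4\}$ are linearly independent, since they are the rows of a tensor power of an invertible matrix. Their average is the uniform law. Every law close enough to uniform is therefore a mixture of them. Fix $\phi=\phi(k)\in(0,1/3]$ so that this holds for all the conditional laws above.

In the second model, set $\pi\equiv1$. For each block, draw a link pattern from its marginal law in the first model, and take $y$ to be this pattern. Then draw a product law from the corresponding mixture and use it for the fields.

The data have exactly the same law as in the first model, but now $\theta=1$. By the law of large numbers, the sampled model lies in $\mathcal P(n,d)$ with probability tending to one. The two values of $\theta$ differ by a constant that does not depend on $n$. ∎

**Proof of Theorem 5.1(c).** Let $\nu=1/(3\log n)$. Let the fields be uniform and independent, and let the $x_i$ be independent Laplace variables with scale $\nu$. For $\phi\in\{0,\nu/2\}$, set
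$$z_i=x_i-\phi s_i,\qquad y_{ij}=\frac{4d}{n}e^{z_i},\qquad\pi_{ss'}=\tfrac34e^{\phi s},$$
and condition on $|z_i|\le1$ for all $i$.

Given $z$, the fields are independent, with odds between $e^{-1}$ and $e$. All the $y_{ij}$ are within a factor $e^2<8$ of each other. For large $n$, each model is thus a mixture of members of the stated class.

The conditioning changes the law of $(s,x)$ by $O(n^{-2})$ in total variation. In both models, a link has probability $3de^{x_i}/n$ given $(s,x)$. The two laws of the data are therefore within $O(n^{-2})$ of each other. However, $\pi_{++}/\pi_{-+}$ equals $1$ in one model and $e^\nu$ in the other. ∎
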